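# SOLUTION-EXISTENCE FOR STRONGLY PSEUDOMONOTONE EQUILIBRIUM PROBLEMS IN ARBITRARY BANACH SPACES AND ITS FAILURE AT THE CUBIC MODULUS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that, under the usual convexity and semicontinuity assumptions, a strongly pseudomonotone equilibrium problem on a closed convex subset of any real Banach space has a unique solution. On bounded sets, the modulus $t^2$ can be replaced by $\omega(t)$ if and only if $\omega(t)/t^3$ is unbounded near $0$. For the modulus $t^3$, existence fails even for a hemicontinuous monotone equation on a whole Banach space. For strongly pseudomonotone problems with bounded domain and bounded subgradients, we give an algorithm whose number of subgradient evaluations is bounded independently of the space.

**Key words:** *strongly pseudomonotone equilibria, solution existence, nonreflexive Banach space, Browder–Minty theorem.*

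**Mathematics Subject Classification:** *47H05, 47J20, 46B10, 90C33.*

## 1 Introduction

Let $X$ be a real Banach space, let $C\subseteq X$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. We study the equilibrium problem [3]

$$\text{Find } x^*\in C:\quad f(x^*,y)\ge 0\quad\forall y\in C. \tag{EP}$$

For $f(x,y)=\langle F(x),y-x\rangle$ this is a variational inequality. If also $C=X$, it is the equation $F(x)=0$.

Duc, Muu and Quy [9] showed that in a Hilbert space strong pseudomonotonicity guarantees a solution. Related results for variational inequalities and uniformly monotone operators are in [13, 14, 15]. These results, like those of Browder and Minty [6, 16] and of Bianchi and Schaible [2], take weak compactness from the space or from a hypothesis on the feasible set.

In two cases no such hypothesis is needed. A strongly monotone bounded linear operator defines an equivalent Hilbert norm. A closed, proper, strongly convex function attains its minimum by completeness, and bounded uniformly convex functions are known to force weak compactness of their domains [4, 11]. These arguments use a bilinear form or a potential, and a general bifunction has neither.

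Our purpose is to decide when strong pseudomonotonicity suffices by itself. We replace $\beta\|x-y\|^2$ in its definition by $\omega(\|x-y\|)$, and show that the deciding condition is

$$\limsup_{t\downarrow0}\ \omega(t)/t^3=\infty. \tag{1.1}$$

- Under (1.1) and Assumptions (A1), (A2) below, bounded closed convex subsets of $C$ are automatically weakly compact. Hence the existence theorem of [9] holds in every Banach space. We assume no monotonicity, no bound on $f$ and no interior point of $C$.
- For every modulus violating (1.1), there is an unsolvable problem on a bounded subset of $c_0$.
- For $\omega(t)=t^3$, there is an everywhere defined, hemicontinuous, $\omega$-monotone operator without a zero.

The existence proof also has an algorithmic consequence. Complexity bounds in normed spaces usually involve a prox-function and its range, as in [18]. For bounded data we obtain a bound which does not depend on the space, although it is not explicit.

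Section 2 collects preliminaries, and Section 3 proves existence. Section 4 describes the algorithm. The two counterexamples are in Section 5.

## 2 Preliminaries

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$.

**Definition 2.1.** The bifunction $f$ is

- (i) *$\omega$-monotone* if $f(x,y)+f(y,x)\le-\omega(\|x-y\|)$ for all $x,y\in C$;
- (ii) *$\omega$-pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le-\omega(\|x-y\|)$.

Clearly (i) implies (ii). Strong pseudomonotonicity is (ii) with $\omega(t)=\beta t^2$, $\beta>0$. For an operator $F$, these terms refer to $\langle F(x),y-x\rangle$. We use the following assumptions.

(A1) For each $y\in C$, $f(\cdot,y)$ is upper semicontinuous on every segment of $C$.

(A2) For each $x\in C$, $f(x,\cdot)$ is convex and lower semicontinuous.

The first lemma is standard, see [2].

**Lemma 2.2.** *Let $f$ be $\omega$-pseudomonotone and satisfy (A1), (A2). If $C$ is weakly compact, then (EP) has a unique solution.*

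*Proof.* The sets $G(y)=\{x\in C:f(y,x)\le0\}$ are weakly compact. If $x$ is a convex combination of points $y_i$, then some $f(x,y_i)\ge0$, so $x\in G(y_i)$. By Fan's lemma [10], some $x$ belongs to every $G(y)$. For $x_t=(1-t)x+ty$ we have $0\le(1-t)f(x_t,x)+tf(x_t,y)$, so $f(x_t,y)\ge0$. Now (A1) gives $f(x,y)\ge0$. Uniqueness follows from Definition 2.1(ii). □

Let $\Delta$ be the set of probability vectors in $\ell_1$, with the $\ell_1$ topology. Let $\Delta_n$ consist of those supported in $\{1,\dots,n\}$. For $c\in\ell_1$ put

$$|c|_*=\sup_j\Big|\sum_{i\le j}c_i\Big|,\qquad\text{so that } |c_i|\le2|c|_*.$$

The next lemma is a form of James's criterion [12].

**Lemma 2.3.** *If a bounded closed convex set $K\subseteq X$ is not weakly compact, then there are $\theta>0$ and a continuous affine map $U:\Delta\to K$ with $\|Ua-Ub\|\ge\theta|a-b|_*$.*

*Proof.* Take $x^{**}$ in the weak* closure of $K$ at distance $d>0$ from $X$. Choose alternately $\psi_i\in X^*$ and $e_i\in K$ such that

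$$\|\psi_i\|\le 2/d,\quad x^{**}(\psi_i)=1,\quad \psi_i(e_j)=0\ \ (j<i),\quad |\psi_j(e_i)-1|\le2^{-i-2}\ \ (j\le i).$$

Put $Ua=\sum a_ie_i$. For $c=a-b$ we get $|\psi_j(Uc)-\sum_{i\ge j}c_i|\le|c|_*/2$. Since $\sum c_i=0$, we may take $\theta=d/4$. □

We also use Ramsey's theorem: given $k,m,q$, for large $n$ every colouring of the $k$-subsets of $\{1,\dots,n\}$ with $q$ colours is constant on the $k$-subsets of some $m$-set. Its use in the study of nonreflexive spaces goes back to Brunel and Sucheston [7].

## 3 Solution Existence

The exponent $3$ comes from a lemma on measures. Put $\phi(s)=1-|4s-2|$ on $[0,1]$. Call an increasing homeomorphism $h$ of $[0,1]$ *admissible* if $\|h-\mathrm{id}\|_\infty\le1/10$. The cancellation between $h$ and $h^{-1}$ used below also appears in the theory of symmetric random walks on the line [8].

**Lemma 3.1.** *Let $\varsigma=\pm1$, and let $\rho$ be a probability measure on $[0,1]$ with $\int\phi\,d\rho=0$. Put*

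$$d(h)=\sup_a\rho\big((a,h(a))\big),\qquad e(h)=\max\Big\{0,\,-\varsigma\!\int\phi\circ h\,d\rho,\,-\varsigma\!\int\phi\circ h^{-1}d\rho\Big\}.$$

*There is $L$ such that, for every small $\delta>0$, some admissible $h$ satisfies $d(h)>\delta$ and $e(h)\le L\delta^3$.*

*Proof.* Suppose first that $\rho$ has an atom $b\in(0,1)$. Take $h$ with $h(b)>b$ and $\|h-\mathrm{id}\|_\infty\le\delta^3$. Then $d(h)\ge\rho(\{b\})$ and $e(h)\le4\delta^3$.

Suppose there is no such atom. Since $\rho((0,1))\ge1/2$, one of the intervals $(0,1/2)$, $(1/2,1)$ has positive measure. Call it $J$, and let $4\tau$, $\tau=\pm1$, be the slope of $\varsigma\phi$ on $J$. If $h=\mathrm{id}+u$ with $u\in C_c^\infty(J)$ and $\int u\,d\rho=0$, then

$$e(h)=\max\Big\{0,\,-4\tau\int(h+h^{-1}-2\,\mathrm{id})\,d\rho\Big\}. \tag{3.1}$$

Put $Q(u)=\tau\int uu'\,d\rho$.

*Case 1: some $u\in C_c^\infty(J)$ has $\int u\,d\rho=0$ and $Q(u)>0$.* After a change of sign, $u$ is positive somewhere on the support of $\rho$. For $h=\mathrm{id}+\epsilon u$ we have $h+h^{-1}-2\,\mathrm{id}=\epsilon^2uu'+O(\epsilon^3)$. Thus a fixed small $\epsilon$ gives $e(h)=0<d(h)$.

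*Case 2: there is no such $u$.* Take two disjoint open subintervals of $J$ of positive measure. On one of them, say $J_1$, we have $Q\le0$ for all test functions. Otherwise a combination of two disjointly supported functions would fall under Case 1.

Taking for $u^2$ the translates of mollifiers, we see that $\tau\rho'\ge0$ on $J_1$ as a distribution. So $\rho$ has a monotone density $w$ there. Choose $b\in J_1$ at which $w$ is positive and differentiable.

Fix $0\le\eta\in C_c^\infty(0,1)$ with $|\eta'|\le1/4$ and $\eta(1/2)>0$. Put

$$h(s)=s+\epsilon\,\eta\Big(\frac{s-b}{\epsilon}\Big)-c_\epsilon\epsilon\,\eta\Big(\frac{b-s}{\epsilon}\Big),$$

where $c_\epsilon$ is chosen so that $\int(h-\mathrm{id})\,d\rho=0$. Then $c_\epsilon\to1$, so $h$ is admissible for small $\epsilon$. It maps $I=[b-\epsilon,b+\epsilon]$ onto itself, whence $\int_I(h+h^{-1}-2\,\mathrm{id})\,ds=0$. By (3.1),

$$e(h)\le4\int_I|h+h^{-1}-2\,\mathrm{id}|\,|w-w(b)|\,ds=O(\epsilon^3).$$

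The choice $a=b+\epsilon/2$ gives $d(h)\ge\frac12w(b)\eta(1/2)\epsilon$. It remains to take $\epsilon$ proportional to $\delta$. □

**Proposition 3.2.** *Let $\sigma$ be a modulus. Suppose that for every $n$ there is a bifunction $f_n$ on $\Delta_n$ which satisfies the hypotheses of Lemma 2.2 and the following condition.*

(P) *If $x,y,v\in\Delta_n$, $0<t\le1/4$, and $z=(1-t)\frac{x+y}2+tv$ satisfies $f_n(x,z)>0$ and $f_n(y,z)>0$, then $\sigma(|x-y|_*)\le t$.*

*Then $\sigma(\delta)=O(\delta^3)$ as $\delta\to0$.*

*Proof. Step 1: solutions on hyperplanes.* Fix an even $k$ and a large $n$. For a $k$-subset $T$ of $\{1,\dots,n-1\}$ put

$$r_T(i)=\tfrac1k\,\#\{j\in T:j<i\},\qquad \ell_T(z)=\sum_{i=1}^nz_i\,\phi(r_T(i)).$$

The function $\ell_T$ takes both values $\pm1$ at vertices of $\Delta_n$. Let $x_T$ solve the equilibrium problem on $\Delta_n\cap\{\ell_T=0\}$.

If $x_T$ also solves the problem on $\Delta_n$, put $\varsigma_T=0$. Otherwise choose $w$ with $f_n(x_T,w)<0$. Then $\ell_T(w)\ne0$, and we put $\varsigma_T=-\operatorname{sgn}\ell_T(w)$. We have

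$$\varsigma_T\ell_T(z)>0\ \Longrightarrow\ f_n(x_T,z)>0, \tag{3.2}$$

because the open segment from $w$ to $z$ meets the hyperplane, where the convex function $f_n(x_T,\cdot)$ is nonnegative.

*Step 2: Ramsey's theorem.* Regard $x_T$ as a probability measure, and let $\rho_T$ be its image under $r_T$. These measures lie in a simplex depending only on $k$. So for large $n$ there is a set $H$ of $3k$ integers such that, for $T\subset H$, the sign $\varsigma_T$ is constant and the $\rho_T$ are within $1/k$ of each other in total variation.

The constant sign is not $0$. Otherwise all these $x_T$ would equal the unique solution on $\Delta_n$. But $\ell_T(x_T)=0$ forces mass at least $1/2$ on $(\min T,\max T]$, and $H$ provides three disjoint intervals of this form.

Let $k\to\infty$ along a subsequence on which the sign is a fixed $\varsigma$ and the measures converge weakly to some $\rho$. Then $\int\phi\,d\rho=0$.

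*Step 3: comparison of two solutions.* For small $\delta$, take $h$ from Lemma 3.1. Let $G=\{1/k,2/k,\dots,1\}$, choose a strictly increasing map $\iota:G\cup h(G)\to H$, and put $T=\iota(G)$, $S=\iota(h(G))$.

For each $i$ there is $\xi\in[0,1]$ with $r_T(i)=\lfloor k\xi\rfloor/k$ and $r_S(i)=\lfloor kh^{-1}(\xi)\rfloor/k$. Hence $r_T-h\circ r_S\to0$ uniformly, and

$$\ell_T(x_S)\to\int\phi\circ h\,d\rho,\qquad \ell_S(x_T)\to\int\phi\circ h^{-1}d\rho.$$

Choose $a<b<h(a)$ with $\rho((a,b))>\delta$. For large $k$, the initial segment $\{i:r_T(i)<b\}$ is contained in $\{i:r_S(i)\le a\}$. Therefore

$$\liminf|x_T-x_S|_*\ge\rho([0,b))-\rho([0,a])>\delta.$$

Let $v$ be a vertex with $\varsigma\ell_T(v)=1$. Since $h$ is admissible, $\varsigma\ell_S(v)\ge1/2$ for large $k$. For $e(h)<t\le1/4$ put $z=(1-t)\frac{x_T+x_S}2+tv$. Both $\varsigma\ell_T(z)$ and $\varsigma\ell_S(z)$ are at least $(t-e(h))/2-o(1)$, hence positive. By (3.2) and (P), $\sigma(\delta)\le t$. Thus $\sigma(\delta)\le e(h)\le L\delta^3$. □

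**Theorem 3.3.** *Let $f$ be $\omega$-pseudomonotone and satisfy (A1), (A2), and let (1.1) hold. Then every bounded closed convex subset of $C$ is weakly compact. If $C$ is bounded, or if $\omega(t)/t\to\infty$ as $t\to\infty$, then (EP) has a unique solution.*

*Proof.* Suppose the first assertion fails. Take $U$ and $\theta$ from Lemma 2.3, and put $g(a,b)=f(Ua,Ub)$. We derive (P) by two category arguments. Note that every nonempty open subset of $\Delta$ contains a set $(1-r)u+r\Delta$ with $u$ finitely supported and $0<r<1$. Such a set is the closure of its interior in $\Delta$.

Let $D_m$ be the set of $z\in\Delta$ such that

$$g(z,x)\ge-mt\quad\text{whenever } z=(1-t)x+tv,\ \ x,v\in\Delta,\ \ 0<t\le1/2. \tag{3.3}$$

We claim that every $z$ with all coordinates positive lies in some $D_m$. By Baire's theorem, the finite lower semicontinuous function $g(z,\cdot)$ is bounded above on some set $(1-r)u+r\Delta$ of the above form. Write $z=\lambda u+(1-\lambda)z'$ with $z'\in\Delta$ and $0<\lambda<1$.

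For a small fixed $\epsilon>0$ and every $v\in\Delta$, the point $z+\epsilon(v-z)$ is a convex combination of $z'$, $u$ and $(1-r)u+rv$. So $g(z,z+\epsilon(v-z))\le B$ for some $B\ge0$ independent of $v$. In (3.3) we have $x=z-\frac t{1-t}(v-z)$. Convexity and $g(z,z)=0$ now give $g(z,x)\ge-2Bt/\epsilon$, proving the claim.

The points with positive coordinates form a dense $G_\delta$ set. Hence some $D_m$ is dense in an open set, and so has a dense intersection with some $(1-r)u+r\Delta$. Compose $U$ with $a\mapsto(1-r)u+ra$, and replace $\theta$ by $r\theta$. We may then assume that $D_m$ is dense in $\Delta$.

Let $x,y,v,t,z$ be as in (P) for the restriction of $g$ to $\Delta_n$, and put $w=(x+y)/2$. Choose $\tilde z\in D_m$ so near $z$ that $g(x,\tilde z)>0$, $g(y,\tilde z)>0$ and $\tilde z\ge(1-2t)w$ coordinatewise. This is possible by (A2), since $w$ has finite support. Then

$$-2mt\le g(\tilde z,w)\le\tfrac12g(\tilde z,x)+\tfrac12g(\tilde z,y)\le-\tfrac12\,\omega\big(\theta|x-y|_*/2\big). \tag{3.4}$$

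So (P) holds for every $n$ with $\sigma(\delta)=\omega(\theta\delta/2)/(4m)$. Proposition 3.2 contradicts (1.1), and the first assertion is proved.

For bounded $C$, Lemma 2.2 now applies. Otherwise fix $y^0\in C$, and let $x^R$ solve the problem on $C\cap\{x:\|x-y^0\|\le R\}$. Since $f(y^0,\cdot)$ has a continuous affine minorant,

$$\omega(\|x^R-y^0\|)\le-f(y^0,x^R)\le a+b\|x^R-y^0\|$$

with $a,b$ independent of $R$. Thus $\|x^R-y^0\|<R$ for large $R$. Then $x^R$ is a local, hence global, minimizer of $f(x^R,\cdot)$ on $C$, and so solves (EP). Uniqueness follows as before. □

**Corollary 3.4.** *Let $\omega(t)=\beta t^p$ with $1<p<3$, and let $F:C\to X^*$ be hemicontinuous and $\omega$-pseudomonotone. Then the variational inequality for $F$ on $C$ has a unique solution. If $C$ has an interior point, then $X$ is reflexive.*

## 4 An Algorithm with Space-Independent Complexity

In this section $f$ satisfies (A1), (A2) and is $\omega$-pseudomonotone with $\omega(t)=\beta t^p$, $1<p<3$. We assume that $\operatorname{diam}C\le R$, and that at each $x\in C$ we can compute $g(x)\in X^*$ with

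$$\|g(x)\|\le M,\qquad f(x,y)\ge\langle g(x),y-x\rangle\quad\forall y\in C.$$

We apply projected subgradient steps, as in [9, Algorithm 4.8], to the coefficients of a growing convex hull. Bounding the number of rounds through a triangular pattern is an idea from learning theory, see [1].

**Algorithm 4.1.** *Initialization:* Choose $\varepsilon>0$ and $y^1\in C$. Put $\gamma=\beta\varepsilon^p/2$ and $k=1$.

*Step 1.* Put $\rho_k=\gamma/(kM^2R^2)$ and $N_k=\lceil2/(\gamma\rho_k)\rceil$. Starting from any $a^1\in\Delta_k$, compute for $i=1,\dots,N_k$

$$x^i=\sum_la^i_ly^l,\qquad d^i=\big(\langle g(x^i),y^l-x^i\rangle\big)_{l\le k},\qquad a^{i+1}=\operatorname{proj}_{\Delta_k}(a^i-\rho_kd^i),$$

with the Euclidean projection. Let $\bar x^k$ be the mean of the $x^i$, and let $\varphi_k(y)$ be the mean of the $\langle g(x^i),y-x^i\rangle$.

*Step 2.* If some $y\in C$ has $\max_{j\le k}\varphi_j(y)<-2\gamma$, put $y^{k+1}=y$, increase $k$ and return to Step 1. Otherwise take $\lambda\in\Delta_k$ with $\sum\lambda_j\varphi_j\ge-2\gamma$ on $C$, and terminate with $\bar x=\sum\lambda_j\bar x^j$.

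The vector $\lambda$ exists by separation in $\mathbb R^k$.

**Theorem 4.2.** *The algorithm terminates with $\|\bar x-x^*\|\le\varepsilon$. The number of evaluations of $g$ is bounded in terms of $p,\beta,M,R,\varepsilon$ only.*

*Proof.* We have $\langle g(x),x^*-x\rangle\le-\beta\|x-x^*\|^p$ on $C$. At termination, Jensen's inequality therefore gives $\beta\|\bar x-x^*\|^p\le2\gamma$.

Since $\langle d^i,a^i\rangle=0$, each vertex $e_l$ of $\Delta_k$ satisfies

$$\|a^{i+1}-e_l\|_2^2\le\|a^i-e_l\|_2^2+2\rho_kd^i_l+\rho_k^2kM^2R^2.$$

Summing over $i$ shows that $\varphi_j(y^l)\ge-\gamma$ for $l\le j$. By Step 2, $\varphi_j(y^l)<-2\gamma$ for $l>j$. Also $|\varphi_j|\le MR$ on $C$.

Suppose that problems with the given parameters produce arbitrarily long runs, and fix $n$. In a long enough run, Ramsey's theorem gives indices $l_1<j_1<\dots<l_n<j_n$ and numbers $\alpha\ge-\gamma$, $\alpha'\le-2\gamma$ with the following property: $\varphi_{j_s}(y^{l_r})$ is within $\gamma/(4n)$ of $\alpha$ for $r\le s$, and of $\alpha'$ for $r>s$.

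Put $Ua=\sum a_ry^{l_r}$ on $\Delta_n$. Then

$$M\|Ua-Ub\|\ge\gamma|a-b|_*-\frac{\gamma}{4n}\|a-b\|_1\ge\frac\gamma2|a-b|_*.$$

If $z=(1-t)w+tv$, then $f(Uz,Uw)\ge-MRt$. As in (3.4), the bifunction $f(U\cdot,U\cdot)$ satisfies (P) with $\sigma(\delta)=\omega(\gamma\delta/4M)/(2MR)$. This contradicts Proposition 3.2. □

## 5 Failure at the Cubic Modulus

### 5.1 A Variational Inequality on a Bounded Set

Let $C=\{x\in c_0:1\ge x_1\ge x_2\ge\dots\ge0\}$ and put $x_0=1$. Define

$$F(x)_n=\tfrac16(x_{n+1}-x_{n-1})(3-x_{n-1}-x_n-x_{n+1}).$$

This is the Zabusky–Kruskal discretization [19] of the Burgers nonlinearity, in the variable $1-x$. Since $\sum_{n>N}|F(x)_n|\le x_N$, the map $F:C\to\ell_1$ is bounded and continuous.

**Theorem 5.1.** *A modulus $\omega$ satisfies (1.1) if and only if every $\omega$-pseudomonotone problem satisfying (A1), (A2) on a bounded closed convex subset of a Banach space has a solution.*

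*Proof.* By Theorem 3.3, we need only treat moduli with $\omega(t)\le\beta t^3$ on $[0,1]$. For $x,y\in C$, let $U,V$ be the piecewise affine interpolants of $1-x_n$, $1-y_n$ on $[0,\infty)$. The function $w=U-V$ vanishes at $0$ and at $\infty$, and $|w'|\le U'+V'$.

The number $-F(x)_n$ is the integral of $UU'$ against the hat function at $n$. So integration by parts gives

$$\langle F(x)-F(y),x-y\rangle=\int(UU'-VV')w=\frac14\int(U'+V')w^2\ge\frac14\int|w'|w^2\ge\frac16\|x-y\|^3.$$

Hence $6\beta F$ is $\omega$-monotone on $C$.

Given $x\in C$, put $y=(1,x_1,x_2,\dots)$. Each product $F(x)_n(y_n-x_n)$ is nonpositive, and it is negative when $x_{n-1}>x_n$. Such an $n$ exists, so $x$ is not a solution. □

### 5.2 An Equation on the Whole Space

The preceding set has empty interior. The rest of the section shows that this is not the cause of the failure.

**Theorem 5.2.** *There are a separable Banach space $X$ and an operator $A:X\to X^*$, bounded on bounded sets and norm-to-weak\* continuous, such that*

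$$\langle Ax-Ay,x-y\rangle\ge\|x-y\|^3\quad\forall x,y\in X,$$

*and $A$ has no zero.*

The space is a periodic version of the Pisier–Xu interpolation spaces between the variation and supremum norms [17]. The operator is built from the play operator of hysteresis theory, whose monotonicity is classical [5].

Below, $\lesssim$ denotes inequality up to an absolute constant, $\oint$ is integration over a period, and $\mathbb D=\{2^j:j\in\mathbb Z\}$.

**The space.** Let $u$ be continuous, piecewise affine and $1$-periodic, and let $h>0$. Start at a maximum point of $u$ with $p=\max u-h$. On an increasing piece starting at $x_0$ put $p=\max\{p(x_0),u-h\}$, and on a decreasing one put $p=\min\{p(x_0),u\}$. The resulting *play* $p=P_hu$ is periodic, and

$$0\le u-p\le h,\quad |dp|\le|du|,\quad u-p=h\text{ where }p'>0,\quad u-p=0\text{ where }p'<0. \tag{5.1}$$

We record three consequences of (5.1).

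First, with $p=P_hu$, $\tilde p=P_h\tilde u$, $s=u-p$ and $\tilde s=\tilde u-\tilde p$,

$$\Gamma_h(u,\tilde u):=\oint(u-\tilde u)\,d(p-\tilde p)=\oint|s-\tilde s|\,(|dp|+|d\tilde p|). \tag{5.2}$$

Second, suppose that $l<x$, that $z$ minimizes $u$ on $[l,x]$, and that $x$ maximizes $u$ on $[z,x]$. If $h<u(l)-u(z)$, then $p(z)=u(z)$, and hence

$$u(x)-p(x)=\min\{h,\,u(x)-u(z)\}. \tag{5.3}$$

Third,

$$V_h(u):=\oint|dP_hu|=2\max\sum_i\big(u(b_i)-u(a_i)-h\big), \tag{5.4}$$

where the maximum is over finite families of nonoverlapping intervals $[a_i,b_i]$ within some period. Indeed each term is at most $p(b_i)-p(a_i)$, with equality on the successive ascents of $p$.

Let $E_n$ consist of the functions $u$ as above with $u(0)=0$ and nodes in $2^{-n}\mathbb Z$. On $E=\bigcup E_n$ put

$$\|u\|^3=\int_0^\infty hV_h(u)\,dh.$$

This expression is convex, even, homogeneous of degree $3$, and at least $(\operatorname{osc}u)^3/3$. So $\|\cdot\|$ is a norm. Let $X$ be the completion of $E$.

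Since $V_h$ decreases in $h$, we have $\sum_{h\in\mathbb D}h^2V_{\lambda h}(u)\lesssim\lambda^{-2}\|u\|^3$. Let $n_u(\alpha)$ be the largest number of nonoverlapping intervals within a period with $u(b_i)-u(a_i)\ge\alpha$. By (5.4),

$$\|u\|^3\lesssim\sum_{\alpha\in\mathbb D}\alpha^3n_u(\alpha). \tag{5.5}$$

**The operator.** Write $\check u(x)=-u(-x)$, and let $\bar P_ku=(P_k\check u)^{\vee}$ be the backward play. Define

$$\langle G(u),w\rangle=\int_0^\infty\!\oint w\,dP_ku\,dk+\sum_{h\in\mathbb D}\int_0^h\!\oint w\,d\big(P_hu-\bar P_kP_hu\big)\,dk.$$

The first term is a Prandtl–Ishlinskii operator with constant density. Define also $\Psi=\sum_{h\in\mathbb D}h^2\Psi_h$, where

$$\Psi_h(u)=\max\Big\{120\sum_{i=1}^m\Big(u(x_{2i})-u(x_{2i-1})-\frac h2\Big)+\sum_{i<j}\frac{\sqrt{h^2+(u(x_i)-u(x_j))^2}}{(j-i)^{5/3}}\Big\}. \tag{5.6}$$

The maximum is over $m\ge0$ and $-2\le x_1\le\dots\le x_{2m}\le3$. The function $\Psi$ is convex.

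**Lemma 5.3.** *For $u\in E$, the maximum in (5.6) is attained, $0\le\Psi(u)\lesssim\|u\|^3$, and $\|G(u)\|\lesssim\|u\|^2$.*

*Proof.* Comparison with $P_{h/4}u$ bounds the first term of (5.6) by $600V_{h/4}(u)-30mh$. Comparison with $P_{h\sqrt d}\,u$ bounds the sum of the numerators with $j-i=d$ by $4mh\sqrt d+5dV_{h\sqrt d}(u)$. As $\sum d^{-7/6}<7$, the expression in braces is at most

$$-2mh+600V_{h/4}(u)+5\sum_{d\ge1}d^{-2/3}V_{h\sqrt d}(u).$$

Thus only finitely many $m$ matter, and summation over $h$ bounds $\Psi$.

If $\Phi$ is periodic and $|\Phi|\le h$, splitting $w$ as $(w-P_hw)+P_hw$ gives

$$\Big|\oint w\,d\Phi\Big|\le h\oint|d\Phi|+hV_h(w).$$

This applies directly to the second term of $G$. It also applies to the first, which equals $\int_0^\infty\oint w\,d(P_{k/2}u-P_ku)\,dk$. We obtain $|\langle G(u),w\rangle|\lesssim\|u\|^3+\|w\|^3$. Now take $\|w\|=\|u\|$. □

Consequently $\Psi$ is continuous and has a subgradient $\xi(u)\in X^*$ of norm $\lesssim\|u\|^2$ at each $u\in E$. Put $F=G+\xi$.

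**Turning points.** Let $E_n^\circ$ be the dense set of $u\in E_n$ whose nodal values in $[0,1)$ are distinct. Fix $u\in E_n^\circ$.

Call $y$ an *$h$-turning point* if it is the unique maximizer, or the unique minimizer, of $u$ on an interval $[a,b]$ with $|u(a)-u(y)|=|u(b)-u(y)|=h$. It is then an $h'$-turning point for all $0<h'<h$.

Call $x$ *regular* if $u(x)$ is not a nodal value. For such $x$, let $l(x)<x$ be the last earlier point with the same value of $u$. Let $z(x)$ maximize $|u-u(x)|$ on $[l(x),x]$, and let $D(x)$ be the maximum. Then $z(x)$ is a $D(x)$-turning point. For regular points,

$$x<x'\ \Longrightarrow\ z(x')\notin(z(x),x). \tag{5.7}$$

Indeed, suppose that $u$ increases at $x$ and $z(x')\in(z(x),x)$. Then $u(z(x))<u(z(x'))<u(x)$. So $z(x')$ is the minimizer on $[l(x'),x']$, and $l(x')>z(x)$. This gives $u(l(x'))<u(x)$, whereas $x\in(l(x'),x')$ gives the opposite inequality.

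Suppose $u$ increases at $x$ and $D(x)>h$. Let $y_h(x)$ maximize $u$ between $x$ and the first later point where $u=u(x)-h$. Define $y_h(x)$ symmetrically where $u$ decreases. In both cases it is an $h$-turning point. Let $B_h$ be the set of regular $x$ with $D(x)>h$ and $|u(y_h(x))-u(x)|<h$.

For $v\in E_n$ put

$$\mathcal E_1=\oint(v-v\circ z)^2|du|,\qquad \mathcal E_2^h=\oint1_{B_h}(v-v\circ y_h)^2|du|,\qquad \mathcal E_3^h=h\max\sum_i(v(y_i)-v(y_i'))^2.$$

The maximum is over families of nonoverlapping intervals $[y_i,y_i']\subseteq[-1,2]$ whose endpoints are $h$-turning points and on which $\operatorname{osc}u\le10h$. Let

$$\mathcal E(u,v)=\mathcal E_1+\sum_{h\in\mathbb D}(\mathcal E_2^h+\mathcal E_3^h).$$

**Lemma 5.4.** *Let $u_0\in E_n^\circ$, $v\in E_n$ and $u_t=u_0+tv$. Then $g(t)=\langle F(u_t),v\rangle$ is nondecreasing, and $\mathcal E(u_t,v)\lesssim g'(t)$ for almost every $t$.*

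*Proof. The operator $G$.* In the notation of (5.2), put $q=\bar P_kp$ and $\tilde q=\bar P_k\tilde p$. Since $|dq|\le|dp|$ and $|d\tilde q|\le|d\tilde p|$,

$$\oint(u-\tilde u)\,d(p-q-\tilde p+\tilde q)=\Gamma_h(u,\tilde u)-\oint(s-\tilde s)\,d(q-\tilde q)+\Gamma_k(\check p,\check{\tilde p})\ge\Gamma_k(\check p,\check{\tilde p}).$$

Thus

$$\langle G(u)-G(\tilde u),u-\tilde u\rangle\ge\int_0^\infty\Gamma_k(u,\tilde u)\,dk+\sum_h\int_0^h\Gamma_k(\check p,\check{\tilde p})\,dk\ge0. \tag{5.8}$$

For all but finitely many $t$, $u=u_t$ belongs to $E_n^\circ$. Take $\tilde u=u+\epsilon v$, and fix a regular $x$ at which $u$ increases; the decreasing case is symmetric. For small $\epsilon$, (5.3) applies to both functions with $z=z(x)$ and a fixed $l$ slightly before $l(x)$.

Let $k$ lie between $u(x)-u(z)$ and $\tilde u(x)-\tilde u(z)$. Then one of the two plays of width $k$ has right derivative $u'(x)+O(\epsilon)$ at $x$. The corresponding $|s-\tilde s|(x)$ is the distance from $k$ to the smaller of the two numbers. By (5.2), the first term on the right of (5.8) has density at $x$ at least

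$$\tfrac12\epsilon^2\big(v(x)-v(z(x))\big)^2|u'(x)|+o(\epsilon^2).$$

Now let also $x\in B_h$, with $u(x)-h$ not a nodal value, and put $y=y_h(x)$. We have $p=u-h$ near $x$ and at $y$. Take $b$ slightly beyond the first point after $x$ where $u=u(x)-h$. Then $p(b)<p(x)$, the point $y$ maximizes $p$ on $[x,b]$, and $x$ minimizes $p$ on $[x,y]$.

The same holds for $\tilde p$ when $\epsilon$ is small. So (5.3) applies to $\check p$ and $\check{\tilde p}$. It gives the same density bound for the $h$-th summand of (5.8), with $y_h$ in place of $z$. By Fatou's lemma, $G$ contributes at least $\frac12(\mathcal E_1+\sum_h\mathcal E_2^h)$ to $g'(t)$.

*The potential.* We show that a maximizing sequence in (5.6) contains every $h$-turning point in $[-1,2]$.

Changing one value $u(x_i)$ by $\delta$ changes the second sum by at most $5|\delta|$. Hence $x_i$ maximizes $u$ on $[x_{i-1},x_{i+1}]$ for even $i$, and minimizes it for odd $i$. Here $x_0=-2$ and $x_{2m+1}=3$.

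Inserting a point $y$ after $x_k$ never decreases the second sum. To see this, put $w(d)=d^{-5/3}$ and denote the numerators by $H_{ij}$. Since $H_{ij}\le H_{iy}+H_{yj}$, telescoping gives

$$\sum_{i\le k<j}\big(w(j-i)-w(j-i+1)\big)H_{ij}\le\sum_{i\le k}w(k+1-i)H_{iy}+\sum_{j>k}w(j-k)H_{yj}.$$

The left side is the loss and the right side is the gain.

Suppose that an $h$-turning maximum $y$, with interval $[a,b]$, is missing. If $m=0$ or $y<x_1$, insert $a,y$ at the beginning. Otherwise $y\in[x_{2i-1},x_{2i+1}]$ for some $i$. Then $u(x_{2i})\ge u(y)$, so $x_{2i}\notin[a,b]$. Insert $a,y$ after $x_{2i}$ if $x_{2i}<a$, and insert $y,b$ before it otherwise. Each insertion gains at least $60h$, a contradiction. Minima are treated symmetrically.

Keep these maximizing sequences fixed, and take second differences of $\Psi(u_t)$. For almost every $t$, the contribution of $\xi$ to $g'(t)$ is at least

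$$\sum_h\sum_{i<j}\frac{h^4\,(v(x_i)-v(x_j))^2}{(j-i)^{5/3}\big(h^2+(u(x_i)-u(x_j))^2\big)^{3/2}}.$$

This is $\gtrsim\sum_h\mathcal E_3^h$, because for real $a_1,\dots,a_L$,

$$(a_1-a_L)^2\lesssim\Sigma:=\sum_{i<j}(j-i)^{-5/3}(a_i-a_j)^2.$$

To prove the last inequality, let $m_k$ be the mean of the first $\min(2^k,L)$ terms. Jensen's inequality gives $(m_k-m_{k+1})^2\lesssim2^{-k/3}\Sigma$. So $a_1$, and likewise $a_L$, is within $O(\sqrt\Sigma)$ of the overall mean. □

**Quiet intervals.** Fix $u\in E_n^\circ$, $v\in E_n$ and $r\in\mathbb D$. For $h=2^dr$, $d\ge0$, put $\delta_h=2^{-d/4}r$. Call a closed interval $I\subseteq[-1,2]$ *quiet* if the following hold for every such $h$.

(Q1) The set of $x\in I$ with $|v(x)-v(z(x))|>\delta_h$, or with $x\in B_h$ and $|v(x)-v(y_h(x))|>\delta_h$, has $|du|$-measure less than $h$.

(Q2) If $y<y'$ are $h$-turning points in $I$ and $\operatorname{osc}_{[y,y']}u\le10h$, then $|v(y)-v(y')|\le\delta_h$.

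Let $N(r)$ be the largest number of nonoverlapping intervals in $[-1,2]$ which are not quiet. Let $\mu(\delta)$ be the $|du|$-measure of $\{|v-v\circ z|>\delta\}$ in a period. Chebyshev's inequality and $h\delta_h^2=2^{d/2}r^3$ give

$$r^3N(r)\lesssim\sum_{d\ge0}2^{-d/2}\big(\delta_h^2\mu(\delta_h)+\mathcal E_2^h+\mathcal E_3^h\big),\qquad h=2^dr.$$

Summing first over $r$ for fixed $d$, we obtain

$$\sum_{r\in\mathbb D}r^3N(r)\lesssim\mathcal E(u,v). \tag{5.9}$$

**Lemma 5.5.** *Let $I=[a,b]$ be quiet, and let $y\in I$ be a $2r$-turning point. Then at least one of the following holds.*

(a) *Some regular $x\in(a,y)$ has $z(x)<a$, $D(x)>2r$ and $|v(z(x))-v(y)|\le30r$.*

(b) *The first $2r$-turning point $y_I$ of $I$ satisfies $|v(y_I)-v(y)|\le30r$.*

*Proof.* We begin with one step. Suppose that $y\in I$ is a $2h$-turning point, where $h=2^dr$, and that $\operatorname{osc}_{[a,y]}u\ge5h$. We claim that some regular $x\in(a,y)$ satisfies

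$$D(x)>4h,\qquad |v(z(x))-v(y)|\le3\delta_h. \tag{5.10}$$

Let $x_0$ be the largest point with $\operatorname{osc}_{[x_0,y]}u=5h$. By symmetry, assume that it minimizes $u$ on $[x_0,y]$, and let $y'$ be the maximizer. After $y'$, the function $u$ falls by $2h$ before exceeding $u(y')$. If $y$ is a maximum, this follows from the fall after $y$. If $y$ is a minimum, the fall before $y$ lies in $[x_0,y]$, so $u(y')\ge u(y)+2h$.

Consider the points at which $u$ first reaches, after $x_0$, the levels in $(u(y')-h,u(y'))$. They have $|du|$-measure $h$. The regular ones lie in $B_h$ and satisfy $D(x)>4h$ and $y_h(x)\in(x,y']$. By (Q1), for one of them $v(x)$ is within $\delta_h$ of both $v(z(x))$ and $v(y_h(x))$. Applying (Q2) to $y_h(x)$ and $y$ proves (5.10).

Now start with the given $y$ and $h=r$. While the step applies and $z(x)\ge a$, replace $(y,h)$ by $(z(x),2h)$. Since $u$ is bounded, we reach either $z(x)<a$, or a $2h$-turning point $y$ with $\operatorname{osc}_{[a,y]}u<5h$.

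In the second case we decrease the scale, keeping $\operatorname{osc}_{[a,y]}u\le10h$. Replace $y$ by the first $2h$-turning point of $I$. By (Q2), this changes $v(y)$ by at most $\delta_h$. If now $\operatorname{osc}_{[a,y]}u\ge5h$, then (5.10) produces an earlier $2h$-turning point, so $z(x)<a$ and we stop. Otherwise we stop if $h=r$, in which case $y=y_I$, and we repeat with $h/2$ if $h>r$.

The total change of $v$ is at most $4\sum_h\delta_h+3r<30r$. □

**Proposition 5.6.** *For $u_0,u_1\in E_n^\circ$,*

$$\|u_1-u_0\|^3\lesssim\langle F(u_1)-F(u_0),u_1-u_0\rangle.$$

*Proof.* Put $v=u_1-u_0$ and fix $r\in\mathbb D$. Choose $n_v(512r)$ nonoverlapping intervals $J\subseteq[0,2]$ over which $v$ rises by at least $512r$. In each $J=[a,b]$ choose four subintervals $J_i$, $0\le i\le3$, on which $v-v(a)$ crosses the band $[150ir,\,150ir+48r]$ without leaving it.

Call $J$ *active* at $t$ if the increment of $u_t=u_0+tv$ over each $J_i$ has absolute value at least $3r$. Each $J_i$ excludes a set of $t$ of length $1/8$. So $J$ is active for at least half of $[0,1]$.

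Fix $t$ with $u=u_t\in E_n^\circ$. We claim that at most $2N(r)$ of the intervals $J$ are active. It suffices to show that at most $N(r)$ of them are both active and quiet.

Let $J=[a,b]$ be such an interval. In each $J_i$, the points with $D(x)>2r$ have $|du|$-measure at least $r$. By (Q1), one of them has $|v(z(x))-v(x)|\le r$. If $z(x)\ge a$, apply Lemma 5.5 to $z(x)$.

The gaps between the bands have width $102r$, so alternative (b) occurs for at most one $i$. Hence there are regular points $x_1<x_2<x_3$ inside $J$ whose $2r$-turning points $z_j=z(x_j)$ lie before $a$, and whose values $v(z_j)$ differ pairwise by more than $30r$. By (5.7), $z_3<z_2<z_1$.

Neither $[z_3,z_2]$ nor $[z_2,z_1]$ is quiet. Indeed, apply Lemma 5.5 to the right endpoint. Alternative (a) contradicts (5.7), and alternative (b) contradicts the separation of the $v(z_j)$.

Thus $m$ active quiet intervals give $m$ pairs of nonquiet intervals. By (5.7), the endpoints arising from a later $J'$ avoid $(z_3,x_3)$. Each interval of a later pair therefore either contains both intervals of an earlier pair or overlaps neither.

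These $2m$ intervals form a forest under inclusion in which every parent has at least two children. The forest has at least $m$ leaves, and the leaves do not overlap. So $m\le N(r)$, as claimed.

Finally, (5.5), (5.9) and Lemma 5.4 give

$$\|v\|^3\lesssim\int_0^1\sum_rr^3\,\#\{J\text{ active at }t\}\,dt\lesssim\int_0^1g'(t)\,dt\le g(1)-g(0).\qquad□$$

*Proof of Theorem 5.2.* All limits defining operators below are weak* limits along a free ultrafilter on $\mathbb N$. For $x\in X$, choose $u_n\in E_n^\circ$ converging to $x$, and put $F_0(x)=\lim F(u_n)$. After multiplication by a constant,

$$\langle F_0(x)-F_0(y),x-y\rangle\ge\|x-y\|^3,\qquad \|F_0(x)\|\le L\|x\|^2. \tag{5.11}$$

*Invariance.* Let $\tau$ be the piecewise affine homeomorphism of $[0,1/2]$ with $\tau(1/8)=1/4$ and $\tau(1/4)=3/8$. Extend it to $\mathbb R$ as an odd map commuting with integer translations. By (5.4), $Su=u\circ\tau$ defines a surjective isometry of $X$. It preserves the nonzero functional $\ell(u)=u(1/2)$.

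For $x\in E$, $S^nx$ tends pointwise to a constant off $\mathbb Z$. The sums in (5.4) can be approximated using noninteger endpoints. Fatou's lemma and density therefore give

$$\liminf_n\|x-S^nx\|\ge\|x\|\qquad\forall x\in X. \tag{5.12}$$

The operator $F_1=\lim_N\frac1N\sum_{n\le N}(S^*)^nF_0S^n$ satisfies (5.11) and $S^*F_1S=F_1$.

*Continuity.* Choose vectors $e_i$ with dense span and $\sum\|e_i\|\le1$. Let $F_2(x)$ be the limit in $N$ of the mean of $F_1\big(x+\sum_{i\le N}\frac{m_i}Ne_i\big)$ over $m\in\{1,\dots,N\}^N$. Then $F_2$ satisfies the first inequality of (5.11), and $\|F_2(x)\|\le L(\|x\|+1)^2$.

A shift of $x$ by $\frac jNe_i$, $|j|\le N$, changes the $N$-th mean by $O(|j|/N)$. With monotonicity, this shows that $t\mapsto\langle F_2(x+te_i),e_i\rangle$ is continuous at $0$.

Let $x_k\to x$, and let $\zeta$ be a weak* cluster point of $F_2(x_k)$. Then $\langle F_2(x+te_i)-\zeta,te_i\rangle\ge0$ for all $t$ and $i$, so $\zeta=F_2(x)$. Thus $F_2$ is norm-to-weak* continuous.

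*Absence of a zero.* Suppose $F_2(x)=\lambda\ell$. If $\|a-x\|\le1$, then

$$\langle F_1(a),2a-S^na-S^{-n}a\rangle=\langle F_1(a)-F_1(S^na),a-S^na\rangle\ge(\|x-S^nx\|-2)_+^3.$$

Replace $a$ by $x$ in the second argument on the left, and average as in the definition of $F_2$. Since $\ell(2x-S^nx-S^{-n}x)=0$, (5.12) yields

$$(\|x\|-2)_+^3\le4L(\|x\|+1)^2.$$

This bounds $\|x\|$, and hence $|\lambda|$, by a constant. For any larger $\lambda$, the operator $A=F_2-\lambda\ell$ has all the stated properties. □

## 6 Conclusion

Under (A1) and (A2), strong pseudomonotonicity supplies the compactness needed to solve (EP) in every Banach space. On bounded sets, the moduli with this property are exactly those satisfying (1.1). At the modulus $t^3$, existence fails even for a monotone equation on a whole space. The complexity bound of Theorem 4.2 comes from Ramsey's theorem and a compactness argument, and its true order remains open.
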